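# From Equal Distributions to Equal Predictions: Exactly $r+2$ Environments Certify Every ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

If a trained network has the same output distribution at every training site, is it free of site effects? We answer this for all ReLU networks, when the data arise from Gaussian noise through an unknown, possibly non-injective ReLU mechanism and the environments shift the noise mean in $r$ directions. If the shifts lie on no convex quadric, equal distributions force **counterfactual invariance**: no individual prediction changes under any shift in these directions. The criterion is also necessary for the guarantee to survive small perturbations of the environments. The minimum number of environments is exactly $r+2$, one more than for affine models, whatever the width, depth or dimension. For a scalar shift, any three distinct environments suffice and two never do. Almost every choice of $\lfloor 3r/2\rfloor+2$ environments also works, though not always stably. Under weak shifts of size $\varepsilon$, a non-invariant network is detected from $O(\varepsilon^{-4})$ samples, and this exponent is optimal. For decision trees and for general smooth models, equal distributions on finitely many environments never suffice.

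## 1 Introduction

Consider a risk score trained at two hospitals, with a penalty that makes its distribution agree between them. One hospital's analyser reads a unit high and the other's a unit low. The network can satisfy the penalty by using the distance of a symmetric biomarker from its population mean. The two histograms then coincide, although almost every patient's score depends on which analyser was used. A third hospital would expose this network. It is much less clear that a larger network could not pass at three hospitals, or at three hundred.

Vlontzos et al. (2026) ask whether spurious reliance can be diagnosed after training, from $K\ge3$ environments and without a causal graph. Their Normalised Sensitivity Ratio (NSR) provably does so for linear predictors in a linear structural causal model (SCM), with a scalar shift and fixed causal marginals. It has three limits: it needs three environments, it fails for equidistant shifts, and its signal decays as $\varepsilon^4$. For linear predictors these limits belong to the statistic, since comparing two means avoids them. We show that for nonlinear predictors each has a counterpart that no method can avoid, and that a simple audit attains all three. There are four contributions.

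*(i) Certification.* If the shifts lie on no convex quadric, a ReLU network whose output or residual has the same law in every environment is counterfactually invariant (Theorem 4.1). We assume no invertibility, faithfulness or genericity, and no bound on size. The network may therefore have been trained to pass the audit.

*(ii) The exact geometry.* This criterion characterises the environments that certify stably, and the minimum number of environments is $r+2$ (Theorems 4.1 and 4.4). Without stability, $\lfloor3r/2\rfloor+2$ environments suffice almost surely (Theorem 4.2).

*(iii) The weak-shift rate.* Order $\varepsilon^{-4}$ samples suffice for every network and are necessary for some (Theorem 4.3).

*(iv) Causal features.* The feature identification theorem of Vlontzos et al. has an analogue for all ReLU networks, including the symmetric schedules on which NSR vanishes. Given labels, the causal features may shift as well (Section 5).

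## 2 Related Work

**Invariant learning.** Invariant Causal Prediction (ICP) compares residual distributions across environments (Peters et al., 2016; Heinze-Deml et al., 2018). Our audit is this comparison, and our subject is what passing it proves. Arjovsky et al. (2019) show that, for linear representations, Invariant Risk Minimization (IRM) extrapolates from enough environments in general position. They leave the nonlinear theory open. Rosenfeld et al. (2021) construct nonlinear predictors that are nearly invariant in training and fail on distant environments. Residual invariance is also the criterion of Saengkyongam et al. (2022) and Holovchak et al. (2026). To our knowledge, no earlier result gives a finite set of mean shifts on which passing this audit extrapolates for all ReLU networks and all ReLU data mechanisms.

**Counterfactual invariance.** Veitch et al. (2021) derive independence conditions that a counterfactually invariant predictor must satisfy. In general these are not sufficient (see also Fawkes and Evans, 2023). Theorem 4.1 is a converse in the ReLU–Gaussian setting.

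**Nonlinear identifiability.** Kong et al. (2022) separate invariant latent variables from $r$ changing ones using $2r+1$ environments. Montagna and Locatello (2026) identify an unconfounded SCM from three environments. Both allow more general changes in the noise than we do, and both need a smooth invertible generator. For piecewise affine generators, Kivva et al. (2022) assume weak injectivity, and Wu (2026) assumes invertible pieces and genericity conditions. In those two works the observed density is locally a finite sum of Gaussians, whose terms can be matched. We borrow the idea of matching terms. A scalar output, however, has high-dimensional fibres, so our terms involve Gaussian measures of polyhedra.

**Tools.** Lemma 1 adapts the argument of Deneufchâtel et al. (2011) for the independence of iterated integrals. Our counterexamples use what Leader et al. (2011) and Eberhard (2013) study as affine images inside finite transitive sets. Their proofs that generic spherical sets have no such image suggested Theorem 4.2.

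## 3 Problem Setup

**The setting.** A map is *continuous piecewise affine* (CPA) if it is continuous and its domain is covered by finitely many polyhedra on each of which it is affine. Networks built from affine layers, ReLU, leaky ReLU and max-pooling are CPA, and the class is closed under sums and composition. A CPA predictor $\hat f:\mathbb R^p\to\mathbb R$ has been trained by an arbitrary procedure.

**Data-generating process.**

**Definition 1 (ReLU shift model).** Let $D$ take finitely many values $k$, with probabilities $\pi_k>0$, and let $N\sim\mathcal N(0,I_d)$ be independent of $D$. Under a shift $\beta\in\mathbb R^r$, where $r\ge1$, the unit $(D,N)$ has features and outcome
$$(X(\beta),Y(\beta))=g_D(N+B_D\beta),$$
for unknown CPA maps $g_k$ and unknown matrices $B_k\in\mathbb R^{d\times r}$. A *design* is a list of distinct shifts $\beta_1,\dots,\beta_K$, one per environment. The environments supply independent, unpaired samples.

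The prediction $\hat f(X(\beta))$, the residual $Y(\beta)-\hat f(X(\beta))$ and each hidden activation all have the form
$$T(\beta)=h_D(N+B_D\beta),\qquad h_k:\mathbb R^d\to\mathbb R\ \text{ CPA}.$$
We call any such $T$ a *ReLU statistic*.

**What the audit measures.**

**Definition 2 (Certification).** The statistic $T$ *passes* if $T(\beta_1),\dots,T(\beta_K)$ have the same law. It is *counterfactually invariant*, or simply *invariant*, if $h_k(z+B_k\beta)=h_k(z)$ for all $k$, $z$ and $\beta$. A design *certifies* if every ReLU statistic that passes is invariant, for all choices of $d$, $\pi_k$, $B_k$ and $h_k$. It *certifies stably* if all sufficiently close designs certify.

Passing concerns $K$ observable distributions on the line. Invariance concerns every unit under every shift, even a shift chosen adversarially for that unit. In particular, an invariant residual has the same squared risk at every deployment shift as in training.

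**Scope.** Definition 1 contains the linear SCM of Vlontzos et al., with $r=1$. It also contains every acyclic SCM with CPA mechanisms and non-degenerate Gaussian-mixture noise whose location shifts. Variables may be hidden, causal features may shift, and every feature may be a nonlinear proxy for causal and spurious factors together.

**Practical computation.** Let $F_e$ be the distribution function of $T(\beta_e)$, and let $\hat F_e$ be its empirical version from $n$ held-out samples. Put $\Delta=\max_{e,e'}\|F_e-F_{e'}\|_\infty$ and define $\hat\Delta$ likewise. At level $\alpha$, the audit flags $T$ when
$$\hat\Delta>2\sqrt{\log(2K/\alpha)/(2n)}.\tag{1}$$
This requires only forward passes, and the values of the shifts are not used.

## 4 Theoretical Analysis

We state the certification theorem first, then the finite-sample rate, the failure modes and the comparison with other criteria. Full proofs are in the appendix. One condition governs the results.

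**Assumption 1 (Non-degenerate geometry).** No non-constant convex polynomial of degree at most two takes the same value at all of $\beta_1,\dots,\beta_K$.

Thus the shifts lie on no hyperplane, ellipsoid or elliptic paraboloid, and on no cylinder over one of these. Write
$$\Lambda=\Big\{\lambda\in\mathbb R^K:\sum_e\lambda_e=0,\ \sum_e\lambda_e\beta_e=0\Big\},\qquad S(\lambda)=\sum_e\lambda_e\beta_e\beta_e^\top .$$
Assumption 1 holds if and only if $S(\lambda)\succ0$ for some $\lambda\in\Lambda$ (Appendix A.1), so a semidefinite program can check it. It holds for the vertices of a simplex together with one interior point.

### 4.1 Identification

**Theorem 4.1 (Certification).**

(i) Under Assumption 1, every ReLU statistic that passes is counterfactually invariant.

(ii) A design certifies stably if and only if it satisfies Assumption 1.

(iii) The smallest certifying designs have exactly $r+2$ environments. For $r=1$, a design certifies if and only if $K\ge3$.

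*Proof sketch.* Each linear region contributes to the density of $T(\beta)$ a Gaussian factor times the Gaussian measure of a polyhedral slice. The mean $m_i(\beta)$ of that factor is affine in $\beta$. Contributions with different Gaussian factors cannot cancel. Continuity of the network then carries equality of laws from the true noise level to every larger one. As the noise level tends to infinity, we obtain positive weights $w_i$ such that $\sum_iw_im_i(\beta)^2$, taken over some of the regions that respond to the shift, agrees on the design with an affine function. This places the design on a convex quadric. The converses follow from Theorem 4.4. ∎

**Interpretation.** An affine statistic is certified by any $r+1$ affinely independent shifts. Admitting all ReLU networks and all ReLU data mechanisms costs one further environment. Its position matters: a site in the middle of the existing ones always completes the certificate, whereas a more extreme site may not.

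The word "stably" cannot be removed from part (ii).

**Theorem 4.2 (Almost every design).** If $K\ge\lfloor3r/2\rfloor+2$ and the $Kr$ coordinates of the design are algebraically independent over $\mathbb Q$, then the design certifies. In particular, Lebesgue-almost every design of this size certifies.

For example, five such points in the plane certify even when they lie on an ellipse. Arbitrarily close designs then fail, so Assumption 1 is the relevant condition when shifts are only approximately controlled.

### 4.2 Finite-Sample Behaviour

A nonlinear network can cancel the first-order effect of a shift on its output law. The next theorem shows that it cannot also cancel the second-order effect.

**Theorem 4.3 (Weak-shift rate).** Let $(\beta_e)$ satisfy Assumption 1, fix $\beta_0\in\mathbb R^r$, and observe the environments $\beta_0+\varepsilon\beta_e$.

(i) For every non-invariant ReLU statistic there are $c,\varepsilon_0>0$ such that $\Delta\ge c\varepsilon^2$ for $0<\varepsilon\le\varepsilon_0$. The constants are uniform over any compact set of weights, in a fixed architecture, on which the statistic is non-invariant.

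(ii) Test (1) flags an invariant statistic with probability at most $\alpha$. In the setting of (i), it flags with probability at least $1-\alpha$ once $n>8c^{-2}\varepsilon^{-4}\log(2K/\alpha)$.

(iii) There are an invariant and a non-invariant instance whose data no test can distinguish asymptotically when $n\varepsilon^4\to0$.

### 4.3 Failure Modes

**Theorem 4.4 (Failure modes).**

(i) **Too few environments.** A design does not certify if $K\le r+1$, or if it lies in a hyperplane.

(ii) **Degenerate geometry.** If the shifts have rational coordinates and lie on an ellipsoid, then some network with one hidden layer passes without being invariant.

(iii) **Other model classes.** For every design, some decision tree and some smooth function of a shifted Gaussian vector pass without being invariant.

(iv) **Other noise.** If one noise variable may be uniform, some non-invariant ReLU network has the same law under all shifts.

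**Interpretation.** Parts (i) and (ii) constrain every method. Take the counterexample $T$ as the only observed feature, with $\hat f$ the identity and $Y=0$. The data then have the same distribution as in a model where the shift has no effect at all. Parts (iii) and (iv) show that the guarantee for this audit cannot be made model-agnostic or distribution-free. ReLU networks approximate the smooth example in (iii), so no lower bound on $\Delta$ can be uniform over all network sizes.

### 4.4 Relationship to NSR, IRM and ICP

For $r=1$ and linear models, Vlontzos et al. (2026, Proposition 1) find three detection conditions. Their ICP score needs $\beta_e$ to vary, their IRM penalty needs $\beta_e^2$ to vary, and NSR needs $(\beta_e-\beta_{\rm ref})^2$ to vary over $e\ne{\rm ref}$. Each condition concerns a single convex polynomial. Assumption 1 asks the same of all convex polynomials of degree at most two, on the full design. The reason is that a nonlinear network can choose its own centre and metric.

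The schedule $(1,-1,0)$ with reference $0$ defeats NSR because the reference is left out of the comparison. By Theorem 4.1, this schedule certifies every ReLU network.

## 5 Applications

We apply the theorems to three questions. The answers are mathematical, and we report no experiments.

### 5.1 RQ1: Which Features Does a Network Use Spuriously?

In the SCM of Vlontzos et al., $X_{\mathcal C}\sim\mathcal N(\mu_C,\Sigma_C)$ and $X_{\mathcal S}=\Gamma X_{\mathcal C}+\beta\mathbf 1+\xi$, with independent $\xi\sim\mathcal N(0,\sigma_S^2I)$. Assume $\Sigma_C\succ0$ and $\sigma_S>0$.

NSR itself is not valid for ReLU networks. For $\hat f(x)=\max(x_{\mathcal C}+x_{\mathcal S},0)$ and $\Gamma=0$, sensitivity to the causal feature increases with $\beta$, so that feature is flagged. We instead take the background $X'$ to be an independent draw from one fixed environment, and compare the full laws of
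$$R_j(\beta)=\hat f(X'_{-j},X_j(\beta))-\hat f(X').$$

**Corollary 1.** For any three distinct shifts and any CPA predictor, $R_j$ fails the audit if and only if $j\in\mathcal S$ and $\hat f$ depends on $x_j$.

*Proof.* $R_j$ is a ReLU statistic of the two noise vectors, so it passes exactly when it is invariant. For $j\in\mathcal C$ it does not involve $\beta$. For $j\in\mathcal S$, the background ranges over $\mathbb R^p$ and $X_j(\beta)$ ranges over $\mathbb R$, so invariance means that $\hat f$ ignores $x_j$. ∎

### 5.2 RQ2: What If the Causal Features Shift Too?

Consider an acyclic SCM
$$X_j=G_j(X,Y,H)+N_j+\beta^{(j)}\quad(j\le p),\qquad Y=f_0(X)+G_0(H),$$
where all mechanisms are CPA, $(N,H)$ is standard Gaussian and $H$ is hidden. Features may be causes of $Y$, effects of $Y$, or confounded with it, and all of them shift.

**Corollary 2.** Under Assumption 1 with $r=p$, the residual of a CPA predictor $\hat f$ passes if and only if $\hat f-f_0$ is constant. A predictor that passes therefore depends on exactly the direct causes of $Y$ among the features.

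*Proof.* The residual is $(f_0-\hat f)(X(\beta))+G_0(H)$, and it passes exactly when it is invariant. For a fixed unit, $\beta\mapsto X(\beta)$ is onto $\mathbb R^p$: given $x$, put $y=f_0(x)+G_0(H)$ and $\beta^{(j)}=x_j-G_j(x,y,H)-N_j$. So invariance means that $f_0-\hat f$ is constant. ∎

### 5.3 RQ3: How Many Random Environments Are Needed?

Let the shifts be independent standard Gaussian vectors. For fixed $\eta>0$ and $K\le(\frac14-\eta)r^2$, with probability tending to one as $r\to\infty$ there is $A\succeq0$ with $\beta_e^\top A\beta_e=1$ for all $e$ (Misiakiewicz and Wen, 2026; de la Cerda et al., 2026; Koehler and Sohn, 2026). On the other hand, $\binom{r+2}2$ such points almost surely lie on no quadric. By Theorem 4.1, stable certification takes $\Theta(r^2)$ random environments, against $r+2$ well-chosen ones.

## 6 Conclusion

For ReLU networks on Gaussian-driven data, agreement of finitely many output distributions can prove that no individual prediction depends on the environment. It does so stably exactly when the shifts lie on no convex quadric. This requires $r+2$ environments and, in the worst case, order $\varepsilon^{-4}$ samples.

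The results cover mean shifts only. The constants in Theorem 4.3 are not explicit and must deteriorate with network size, so passing a finite-sample test is evidence of invariance rather than a proof. We also leave open the least $K$ for which almost every design certifies, which lies between $r+2$ and $\lfloor3r/2\rfloor+2$.

## A Supplementary Material

### A.1 Discussion of the Assumption

The space $\Lambda^\perp$ consists of the restrictions of affine functions to the design. Hence Assumption 1 fails whenever
$$\text{some nonzero }A\succeq0\text{ has }\operatorname{tr}(AS(\lambda))=0\text{ for all }\lambda\in\Lambda,\tag{2}$$
because $\beta^\top A\beta$ then agrees on the design with an affine function. If the subspace $S(\Lambda)$ misses the positive definite cone, separation gives (2).

Conversely, let $S=S(\lambda)\succ0$, and suppose $\beta^\top A\beta+b^\top\beta$ is constant on the design with $A\succeq0$. Then $\operatorname{tr}(AS)=0$, so $A=0$. Now $b^\top\beta_e$ is constant, so $b^\top Sb=0$ and $b=0$. This proves the equivalence stated in Section 4.

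For a simplex with an interior point, give the vertices the barycentric weights of that point and give the point weight $-1$. Then $S(\lambda)$ is the covariance of a fully supported distribution on the vertices, so it is positive definite.

### A.2 Full Proof of Theorem 4.1(i)

We begin with three lemmas. A *letter* is an affine function $\ell(t)$ with positive slope. Fix a base point $t_0$. For words $w$ in finitely many letters, and $\tau>0$, define entire functions
$$I^\tau_\emptyset=1,\qquad I^\tau_{\ell w}(t)=\int_{t_0}^te^{-\ell(s)^2/2\tau^2}I^\tau_w(s)\,ds .$$
Let $\mathcal R$ be the ring of finite sums $\sum_qR_q(t)e^{q(t)}$, with $R_q$ a real rational function and $q$ a real polynomial vanishing at $0$. Comparing growth at $+\infty$ shows that this representation is unique.

**Lemma 1 (Independence).** For each $\tau$, the functions $I_w^\tau$ are linearly independent over $\mathcal R$ on any interval.

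*Proof.* Rescaling the letters, take $\tau=1$. A relation $\sum_wr_wI_w=0$ on an interval holds identically, by analytic continuation. Its derivative is the relation with coefficients
$$r_w'+\sum_\ell r_{\ell w}e^{-\ell^2/2}.\tag{3}$$
Order words by length and then lexicographically. Suppose a non-trivial relation exists, and let $w_0$ be the least word that occurs as the largest word of such a relation. The coefficients of $w_0$ in relations supported on words $\le w_0$ form a nonzero ideal of $\mathcal R$. By (3), this ideal is closed under differentiation.

The ideal contains $1$. Indeed, take a nonzero element with the fewest terms and divide by one of them, to get $1+\sum_{q\neq0}R_qe^q$. Its derivative has fewer terms and so vanishes. The element is therefore constant, and equals $1$ by uniqueness.

Take a relation supported on words $\le w_0$ with $r_{w_0}=1$. Clearly $w_0\ne\emptyset$, so write $w_0=\ell_0w_1$. The derivative of the relation is supported below $w_0$, so every coefficient (3) vanishes. In particular, the $r_w$ with $|w|=|w_0|$ are constants, and
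$$r_{w_1}'=-\sum_\ell r_{\ell w_1}e^{-\ell^2/2}.$$
Distinct letters have distinct squares modulo constants. Comparing the terms in $e^{-\ell_0^2/2}$ gives a rational function $R$ with $R'-\ell_0'\ell_0R=-1$. A complex pole of $R$ would give the left side a pole. A nonzero polynomial $R$ would give it positive degree. Since $R=0$ also fails, we have a contradiction. ∎

For $m\in\mathbb R$ and $\sigma>0$, put
$$\Psi^\tau_{m,\sigma,w}(t)=e^{-(t-m)^2/2\sigma^2\tau^2}I_w^\tau(t).$$
By Lemma 1, for fixed $\tau$ these functions are linearly independent over the polynomials.

**Lemma 2 (Slices).** Let $F\subset\mathbb R^d$ be a polyhedron, $h$ a non-constant affine function on its affine hull, and $\mu\in\mathbb R^d$. Let $\sigma$ be the norm of the gradient of $h$ along the hull, and $m$ the value of $h$ at the projection of $\mu$ onto the hull. There are a finite set $Z\subset\mathbb R$ and a finite set $W$ of words with the following property. For every $\tau>0$ and every interval $[t_0,t_1]$ missing $Z$, the image under $h$ of the measure $e^{-|z-\mu|^2/2\tau^2}d\mathrm{vol}_F(z)$ has on that interval a density in $\operatorname{span}\{\Psi^\tau_{m,\sigma,w}:w\in W\}$.

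*Proof.* Take orthonormal coordinates on the hull, centred at the projection of $\mu$, with first axis along the gradient. Up to a factor independent of $t$, the density is $e^{-(t-m)^2/2\sigma^2\tau^2}\gamma_\tau(Q(t))$. Here $\gamma_\tau=\mathcal N(0,\tau^2I)$ and
$$Q(t)=\{u\in\mathbb R^s:n_j^\top u\le\ell_j(t)\text{ for all }j\},$$
with finitely many fixed vectors $n_j$ and affine functions $\ell_j$. We show by induction on $s$ that, for every family of this form, $\gamma_\tau(Q(t))$ is a combination of the $I^\tau_w$, with $Z$ and $W$ independent of $\tau$.

A constraint with $n_j=0$ changes its truth value at one point at most, which we put in $Z$. This settles $s=0$. In general it lets us assume that the $n_j$ are unit vectors, and we delete repeated constraints. If two constraints are negatives of each other, $Q(t)$ is always null. Otherwise two bounding hyperplanes coincide for only finitely many $t$, which we also put in $Z$.

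Where the hyperplanes are distinct, Fubini's theorem shows that the measure has continuous partial derivatives in the right-hand sides of the constraints. This gives
$$\frac d{dt}\gamma_\tau(Q(t))=\sum_j\frac{\ell_j'}{\tau\sqrt{2\pi}}\,e^{-\ell_j(t)^2/2\tau^2}\gamma_\tau(Q_j(t)),$$
where $Q_j(t)=\{u\in n_j^\perp:u+\ell_j(t)n_j\in Q(t)\}$. Terms with $\ell_j'=0$ vanish, and in the others one of $\pm\ell_j$ is a letter. Each $Q_j$ is a family of the same form in dimension $s-1$. Apply the induction hypothesis and integrate from $t_0$. ∎

For a non-empty polyhedron $F$, let $\rho(F)$ be the dimension of its recession cone, and put
$$E_F(\mu,\tau)=\int_Fe^{-|z-\mu|^2/2\tau^2}d\mathrm{vol}_F(z).$$

**Lemma 3 (Growth).** As $\tau\to\infty$, uniformly for bounded $\mu$, we have $E_F\asymp\tau^{\rho(F)}$ and $\nabla_\mu E_F=O(\tau^{\rho(F)-1})$.

*Proof.* Write $F$ as a polytope plus its recession cone. Then $F$ lies within bounded distance of the span of the cone, and it contains the sum of the cone and a relatively open ball. So the volume of $F\cap\{|z|\le R\}$ is of order $R^{\rho(F)}$ for large $R$. Integrating over shells gives the first claim. It also gives the second, since $|\nabla_\mu E_F|\le\tau^{-2}\int_F|z-\mu|e^{-|z-\mu|^2/2\tau^2}$. ∎

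**Cells.** For each $k$, choose a hyperplane arrangement such that $h_k$ is affine on each closed chamber. List the chambers for all $k$ together as *cells* $P_i$. Write $\pi_i$, $B_i$ and $h$ for the weight, matrix and function of the component containing cell $i$. On $P_i$ let $h(z)=a_i^\top z+b_i$, and put
$$\sigma_i=|a_i|,\qquad c_i=B_i^\top a_i,\qquad m_i(\beta)=b_i+c_i^\top\beta .$$
Call a cell *moving* if $c_i\ne0$, and *static* otherwise. If all cells are static, each $h_k$ is Lipschitz with $B_k^\top\nabla h_k=0$ almost everywhere, so $T$ is invariant.

Suppose a moving cell $i_0$ exists, and finitely many shifts $\beta$ are given. Choose a compact interval $J\subset h(P_{i_0})$ of positive length that avoids

- the finite endpoints of $h(F)$, for every cell or facet of a cell $F$;
- the sets $Z$ of Lemma 2, for every such $F$ on which $h$ is non-constant and every given centre $B_i\beta$.

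We call $J$ *admissible*. Each $Q_i=P_i\cap h^{-1}(J)$ is then empty or full-dimensional, and $Q_{i_0}$ is non-empty. Below we ignore the cells with $Q_i=\emptyset$, which include all those with $\sigma_i=0$.

**Proposition 1 (Balance).** If a non-invariant ReLU statistic passes, then there are weights $w_i\geq0$ on its moving cells, not all zero, such that
$$\sum_iw_i\sum_e\lambda_e\,\chi(m_i(\beta_e))=0\tag{4}$$
for every $\lambda\in\Lambda$ and every function $\chi:\mathbb R\to\mathbb R$.

*Proof.* Take $J$ admissible for the design, and fix $\lambda\in\Lambda$.

**Step 1 (separate the Gaussian factors).** Replace $N$ by $\tau N$. Let $\nu_i(t;\beta,\tau)$ be the contribution of cell $i$, including its weight $\pi_i$, to the density of the statistic on $J$. Define
$$U_{m,\sigma}(t,\tau)=\sum_{(e,i):\,m_i(\beta_e)=m,\ \sigma_i=\sigma}\lambda_e\nu_i(t;\beta_e,\tau),\qquad U=\sum_{m,\sigma}U_{m,\sigma}.$$
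Since $T$ passes and $\sum_e\lambda_e=0$, we have $U(\cdot,1)=0$.

By Lemma 2, $U_{m,\sigma}=\sum_w\kappa_{m,\sigma,w}(\tau)\Psi^\tau_{m,\sigma,w}$, over a finite index set independent of $\tau$. The Gram matrix of these $\Psi^\tau_{m,\sigma,w}$ in $L^2(J)$ is continuous in $\tau$, and invertible by Lemma 1. So on any range $1\le\tau\le\tau_1$,
$$|\kappa(\tau)|\le C\|U(\cdot,\tau)\|_{L^2(J)}.\tag{5}$$

**Step 2 (raise the noise level).** While $B_i\beta+\tau N$ is in the interior of $P_i$, we have $\tau\,\partial_\tau h(B_i\beta+\tau N)=h-m_i(\beta)$. Since $h$ is Lipschitz, we may differentiate under the expectation, and no boundary terms arise. For smooth $\psi$ supported in the interior of $J$, this gives
$$\int_J\psi\,U(t,\tau)\,dt=\int_1^\tau\frac1s\int_J\psi'(t)\sum_{m,\sigma}(t-m)U_{m,\sigma}(t,s)\,dt\,ds .$$
Integrate by parts in $t$. The functions $\partial_t[(t-m)\Psi^s_{m,\sigma,w}]$ are bounded on $J\times[1,\tau_1]$. Using (5) and taking the supremum over $\|\psi\|_{L^2}\le1$, we get
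$$\|U(\cdot,\tau)\|_{L^2(J)}\le C'\int_1^\tau\|U(\cdot,s)\|_{L^2(J)}\,ds .$$
The left side is bounded, since $0\le\nu_i\le1/\sigma_i$ for $\tau\geq1$. Grönwall's inequality gives $U=0$. By (5), $U_{m,\sigma}(\cdot,\tau)=0$ for all $(m,\sigma)$ and all $\tau\ge1$. Multiplying by $\chi(m)$, summing, and integrating over $J$ yields
$$\sum_e\lambda_e\sum_i\pi_i\,\chi(m_i(\beta_e))\,E_{Q_i}(B_i\beta_e,\tau)=0\qquad(\tau\ge1).\tag{6}$$

**Step 3 (remove the static cells).** Let $\rho$ be the largest $\rho(Q_i)$ over moving cells. The static part of (6) is $\sum_e\lambda_eV(\beta_e)$, where
$$V(\beta)=\sum_{i\text{ static}}\pi_i\chi(b_i)E_{Q_i}(B_i\beta,\tau).$$
By the divergence theorem,
$$\nabla V(\beta)=-\sum_{i\text{ static}}\ \sum_{F\text{ facet of }Q_i}\pi_i\chi(b_i)\,B_i^\top n_F\,E_F(B_i\beta,\tau),$$
where $n_F$ is the outer unit normal. A facet in a level set of $h$ has $n_F$ parallel to $a_i$, so $B_i^\top n_F=0$. Any other facet is shared with a neighbour $Q_j$, and there are three cases.

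- If $j$ is static and carries the same affine function as $i$, the two terms for $F$ cancel.
- If $j$ is static and carries a different affine function, continuity makes $a_i-a_j$ a nonzero multiple of $n_F$. Again $B_i^\top n_F=0$.
- If $j$ is moving, then $F\subset Q_j$ gives $\rho(F)\le\rho$.

Only the last case contributes. Lemma 3 therefore gives $\nabla^2V=O(\tau^{\rho-1})$ on bounded sets. Since $\lambda$ annihilates affine functions, Taylor's theorem gives $\sum_e\lambda_eV(\beta_e)=O(\tau^{\rho-1})$.

**Step 4 (pass to the limit).** For a moving cell, Lemma 3 gives $E_{Q_i}(B_i\beta_e,\tau)=E_{Q_i}(0,\tau)+O(\tau^{\rho-1})$. Along some sequence $\tau\to\infty$, the limits $w_i=\lim\pi_i\tau^{-\rho}E_{Q_i}(0,\tau)$ exist for all moving cells. They are not all zero, and they do not depend on $\lambda$ or $\chi$. Dividing (6) by $\tau^\rho$ and taking the limit proves (4). ∎

*Proof of Theorem 4.1(i).* Suppose a non-invariant statistic passes. With $\chi(m)=m^2$, equation (4) reads $\sum_iw_ic_i^\top S(\lambda)c_i=0$ for all $\lambda\in\Lambda$. This is (2) with $A=\sum_iw_ic_ic_i^\top\ne0$, so Assumption 1 fails. ∎

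### A.3 Full Proof of Theorem 4.2

We use the fact that $\chi$ in (4) need not be continuous.

**Step 1 (an unbalanced dependency).** The shifts are in general position, so the first $r+2$ have an affine dependency with no zero entry. After a change of sign, at least $\lceil r/2\rceil+1$ of its entries are positive. Add a small positive multiple of a dependency that equals $1$ on the other $K-r-2\ge\lfloor r/2\rfloor$ shifts. This gives $\lambda\in\Lambda$ with at least $r+1$ positive entries.

**Step 2 (a conjugate design).** Let $L$ be the linear space of lists $(\beta'_e)$ with $\sum_e\lambda_e\beta'_e=0$. The condition $S'=\sum_e\lambda_e\beta_e'\beta_e'^\top\succ0$ defines an open subset of $L$. This subset is non-empty: place $r+1$ points of positive weight at the vertices of a simplex with weighted barycentre $0$, and place the rest at $0$.

No nonzero polynomial with rational coefficients vanishes on $L$, because $L$ contains the original design. So almost every point of $L$ has algebraically independent coordinates. Choose such a point with $S'\succ0$. Let $\mathbb F$ be the field generated by the coordinates of the original design. Sending each $\beta_e$ to $\beta_e'$ defines a field embedding $\theta:\mathbb F\to\mathbb R$.

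**Step 3 (the test function).** Suppose a non-invariant statistic passes, and choose a cell $i_1$ with $w_{i_1}>0$ in Proposition 1. Take an $\mathbb F$-linear map $\varphi:\mathbb R\to\mathbb F$ that is nonzero on some coordinate of $c_{i_1}$, and put $\zeta=\theta\circ\varphi$. Applying $\zeta$ to vectors coordinatewise,
$$\zeta(m_i(\beta_e))=\zeta(b_i)+\zeta(c_i)^\top\beta'_e .$$
With $\chi=\zeta^2$, the left side of (4) equals $\sum_iw_i\,\zeta(c_i)^\top S'\zeta(c_i)>0$, a contradiction. ∎

### A.4 Full Proof of Theorem 4.3

**Part (i).** Choose $\lambda\in\Lambda$ with $S=S(\lambda)\succ0$. For smooth compactly supported $\psi$ with $\int|\psi'|\le1$, let $M(\beta)=\mathbb E\psi(T(\beta))$. Differentiating the Gaussian density shows that the third derivatives of $M$ are bounded in terms of the $B_k$ alone. Hence
$$\|\lambda\|_1\Delta\ \ge\ \Big|\sum_e\lambda_eM(\beta_0+\varepsilon\beta_e)\Big|=\frac{\varepsilon^2}2\big|\operatorname{tr}(S\nabla^2M(\beta_0))\big|+O(\varepsilon^3).$$
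It suffices to find $\psi$ for which the trace is nonzero.

Take $J$ admissible for the single shift $\beta_0$, and $\psi$ supported in its interior. With $\phi$ the standard Gaussian density on $\mathbb R^d$,
$$\nabla M(\beta)=\sum_i\pi_ic_i\int_{P_i}\psi'(h(z))\phi(z-B_i\beta)\,dz .$$
Differentiate again, apply the divergence theorem on each cell, and integrate by parts in $t$. This gives
$$\operatorname{tr}(S\nabla^2M(\beta_0))=\int_J\psi\,\Big[\sum_ic_i^\top Sc_i\,\nu_i''+\sum_Fk_F\,\nu_F'\Big]dt .\tag{7}$$
Here $\nu_i=\nu_i(\cdot\,;\beta_0,1)$ and the $k_F$ are constants. The function $\nu_F$ is the density on $J$ of the image under $h$ of the Gaussian surface measure on a facet $F$.

Let $\mathcal V$ be the real span of all the functions $\Psi^1_{m,\sigma,w}$. By Lemma 2 it contains each $\nu_i$ and $\nu_F$. By Lemma 1 the sum $\mathcal V+t\mathcal V+t^2\mathcal V$ is direct. A product of two Gaussian factors is a multiple of a Gaussian factor, so
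$$(\Psi^1_{m,\sigma,w})'\in-t\sigma^{-2}\Psi^1_{m,\sigma,w}+\mathcal V .$$
It follows that $\nu_F'\in\mathcal V+t\mathcal V$, and that the $t^2\mathcal V$-component of the bracket in (7) is
$$t^2\sum_i\sigma_i^{-4}\,c_i^\top Sc_i\,\nu_i .$$
Every term of this sum is non-negative on $J$, and the term $i_0$ is not identically zero. So the bracket does not vanish identically on $J$, and some $\psi$ makes (7) nonzero.

For fixed $\psi$, the trace is continuous in the weights, by dominated convergence with the derivatives placed on the Gaussian density. A finite subcover gives uniformity on compact sets.

**Part (ii).** Massart (1990) gives $\mathbb P(\|\hat F_e-F_e\|_\infty>u)\le2e^{-2nu^2}$. With $u=\sqrt{\log(2K/\alpha)/(2n)}$, we have $|\hat\Delta-\Delta|\le2u$ with probability at least $1-\alpha$. On this event the test does not flag if $\Delta=0$, and it flags if $\Delta>4u$. The stated bound on $n$ gives $c\varepsilon^2>4u$.

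**Part (iii).** Let $d=1$, $Y=0$ and $\hat f(x)=x$. Compare the invariant instance $X=|N|$ with $X=|N+\beta^{(1)}-\beta_0^{(1)}|$. The likelihood ratio of $|N+\mu|$ to $|N|$ is $e^{-\mu^2/2}\cosh(\mu x)$, whose second moment is $\cosh(\mu^2)$. The $\chi^2$-divergence between the two full samples is therefore
$$\prod_e\cosh\big((\varepsilon\beta_e^{(1)})^2\big)^n-1=e^{O(n\varepsilon^4)}-1\to0 .\qquad∎$$

### A.5 Full Proofs of the Failure Modes

**Part (i).** If $c^\top\beta_e$ is constant for some $c\ne0$, take $T=N+c^\top\beta$. Otherwise $K=r+1$ and the design is a simplex. Choose a non-constant affine function $m$ with values $\pm1$ at its vertices, and take $T=|N+m(\beta)|$.

**Part (ii).** By (i), assume $K\ge2$. We construct affine functions $m_1,\dots,m_d$, not all constant, such that the multiset $\{m_l(\beta_e)\}_l$ does not depend on $e$. Then
$$T(\beta)=\sum_l\max(N_l+m_l(\beta),0)$$
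passes, because the $N_l$ are exchangeable. It is not invariant, as is seen on the region where only one unit, with non-constant $m_l$, is active.

The quadratic polynomials that are constant on the design form a rational subspace, and positive definiteness is an open condition. So the ellipsoid may be taken rational. After translating and scaling, the shifts are distinct vectors $v_e\in\mathbb Z^r$ with $v_e^\top Av_e=R$, for an integer matrix $A\succ0$. Then $v_e^\top Av_f\le R-1$ for $e\ne f$.

Call a finite family $(P_a)_{a\in\mathcal A}$ of real rational functions, with $\mathcal A\subset\mathbb Z^r$, a *solution* if $\sum_aP_a(x)x^{a^\top v_e}$ does not depend on $e$. Call it *positive* on a set if every $P_a$ is finite and positive there. We first build a polynomial solution that is positive on $(0,\infty)$.

*Step 1 (near $x=1$).* Put $G_j(a,x)=x^{a^\top v_j}-x^{a^\top v_K}$ for $j<K$. The vector $G=(G_j)$ has three properties.

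- Solutions are exactly the families with $\sum_aP_a(x)G(a,x)=0$.
- For integer $a$, each $G_j(a,x)$ is a Laurent polynomial in $x$.
- Each Taylor coefficient of $G_j$ at $x=1$ is a polynomial in $a$ with mean zero under $a\sim\mathcal N(0,sA)$, for every $s>0$. This holds because the variables $a^\top v_e$ then share one law.

If the polynomials $G_j(\cdot,1)$ are linearly dependent, apply a constant invertible matrix to $G$ so that one component vanishes at $x=1$ for all $a$. Divide that component by $x-1$. The three properties persist.

This process terminates. Choose $a_0\in\mathbb Z^r$ with the numbers $a_0^\top v_e$ distinct. Initially $\det[G_j(la_0,x)]_{1\le j,l<K}$ is, up to sign, a nonzero Vandermonde determinant. It remains a Laurent polynomial, and each round lowers its order of vanishing at $x=1$ by one. So we may assume that the $G_j(\cdot,1)$ are linearly independent.

Let $q$ be a nonzero combination of them. Since $q$ has mean zero for every $s$, so does its top homogeneous part, which is therefore negative at some integer point. Then $q$ is negative at large multiples of that point. Thus no closed half-space through $0$ contains all the vectors $G(a,1)$ with $a\in\mathbb Z^r$, and these vectors positively span $\mathbb R^{K-1}$. Choose a finite set $\mathcal A_0$ and weights $\omega_a>0$ such that $\sum_{a\in\mathcal A_0}\omega_aG(a,1)=0$ and these vectors contain a basis.

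Set $P_a=\omega_a$ off the basis, and solve for the basis coordinates by Cramer's rule. For some $\delta\in(0,1)$, the basis determinant is nonzero and the solution is positive on $[1-\delta,1+\delta]$. For any finite $\mathcal A\supset\mathcal A_0$, give the new coordinates a small positive constant value and solve again. This yields a solution $P^0$, indexed by $\mathcal A$, that is positive on the same interval.

*Step 2 (away from $x=1$).* Choose an integer $s$ with $K(1+\delta/2)^{-s}\le1/4$, and put $\mathcal A=\mathcal A_0\cup\{\pm sAv_f:f\le K\}$. For $x\ge1+\delta/2$, the matrix $C(x)=(x^{s(v_e^\top Av_f-R)})_{e,f}$ satisfies $\|C-I\|_{\infty\to\infty}\le1/4$. Hence $\|C^{-1}-I\|_{\infty\to\infty}\le1/3$.

Set $P_a=x^{-L}$ for every $a\in\mathcal A$ not of the form $sAv_f$. Let $y_e=1-x^{-L}\sum_ax^{a^\top v_e}$, with the sum over those same $a$, and set
$$(P_{sAv_f})_f=x^{-sR}C^{-1}y .$$
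This is a solution $P^+$, with common value $1$. For a large integer $L$ we have $|y_e-1|\le1/4$ on $[1+\delta/2,\infty)$, so $P^+$ is positive there. Using $-sAv_f$ and $1/x$ gives in the same way a solution $P^-$ that is positive on $(0,1-\delta/2]$.

*Step 3 (gluing).* Multiply each of $P^-$, $P^0$ and $P^+$ by the square of its least common denominator, so that all three are polynomial. Suppose polynomial solutions $P$ and $Q$ are positive on $(0,x_2]$ and on $I$ respectively, where $I$ is $[x_0,x_3]$ or $[x_0,\infty)$, and $0<x_0<x_1<x_2<x_3$. We claim that $P+(x/x_1)^LQ$ is positive on $(0,x_2]\cup I$ for large $L$.

On $(0,x_0]$, each $P_a$ is bounded below by a fixed positive monomial, so the first term dominates. On $[x_0,x_2]$ both terms are positive. On the rest of $I$, each $Q_a$ is bounded below and $P_a$ has fixed degree, so the second term dominates. Gluing twice gives a polynomial solution $P$ that is positive on $(0,\infty)$.

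*Step 4 (integer multiplicities).* By Pólya's theorem (1928), a polynomial that is positive on $(0,\infty)$ has non-negative coefficients after multiplication by a sufficiently high power of $1+x$. Apply this to all the $P_a$ with a common power. We obtain coefficients $\omega_{a,b}\ge0$, positive for some $a\ne0$, such that $\sum_{a,b}\omega_{a,b}x^{b+a^\top v_e}$ does not depend on $e$.

This is a homogeneous linear system with integer coefficients, so it has a non-negative integer solution with the same support. Listing each function $v\mapsto b+a^\top v$ with that multiplicity gives the required $m_l$.

**Part (iii).** Let $z=(N_1+\beta^{(1)},N_2)$, and let $\Phi$ be the standard normal distribution function. Every $(K+1)$-dimensional space of bounded functions contains a nonzero $s$ with $|s|<1/2$ and $\mathbb Es(N_1+\beta_e^{(1)})=0$ for all $e$. Such an $s$ is non-constant.

If $s$ is a step function, then $\mathbf 1\{\Phi(z_2)\le\frac12+s(z_1)\}$ is a decision tree. It depends on $z_1$ and is a fair coin in every environment.

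If $s$ is a trigonometric polynomial, let $h(z)$ be the unique $t\in(0,1)$ with $t+s(z_1)t(1-t)=\Phi(z_2)$. This function is smooth and depends on $z_1$. In every environment, $\mathbb P(h\le t)=t+t(1-t)\mathbb Es(z_1)=t$.

**Part (iv).** Let $U$ be uniform on $[0,1]$ and independent of $N$. Let $T$ be the distance from $U+\min(1,\max(0,N+\beta^{(1)}))$ to the set $\{0,1,2\}$. This is a CPA function of $(U,N+\beta^{(1)})$ that depends on its second argument. Conditionally on $N$, it is uniform on $[0,\frac12]$ for every $\beta$. ∎

### A.6 Full Proof of Theorem 4.1(ii) and (iii)

**Part (ii).** The designs that violate Assumption 1 form a closed set: normalise the coefficients of degree one and two of the witnessing polynomials, and pass to a convergent subsequence. So Assumption 1 and part (i) give stable certification.

Conversely, let a non-constant convex polynomial $q$ of degree at most two vanish on the design. By Theorem 4.4(i), we may assume that the design lies in no hyperplane. Then $\nabla q(\beta_e)\ne0$ for every $e$. Otherwise $0$ would be the minimum of $q$, and the design would lie in the set of minimisers, which is a proper affine subspace.

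By the implicit function theorem, as $\eta\downarrow0$ each $\beta_e$ is within $o(1)$ of the ellipsoid $\{q(\beta)+\eta|\beta|^2=0\}$. That ellipsoid is an affine image of the unit sphere, in which rational points are dense. An invertible affine change of the design can be absorbed into the $B_k$ and $h_k$, so it does not affect certification. Theorem 4.4(ii) therefore supplies non-certifying designs arbitrarily close to the given one.

**Part (iii).** A simplex with an interior point has $r+2$ points and satisfies Assumption 1. No smaller design certifies, by Theorem 4.4(i). For $r=1$, a non-constant polynomial of degree at most two takes each value at most twice, so every design with $K\ge3$ satisfies Assumption 1. ∎
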